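# Competing with Every Output Code: A Universal Multiclass Algorithm for Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code turns a $k$-class problem into binary problems, and the best code depends on the data. We show that for kernel machines with a bounded kernel, the guarantee of the best code can be obtained without choosing a code. We define the *cost* of a code over $\{-1,0,+1\}$ as the smallest weighted sum of the support-vector objectives of its columns in which every pair of classes is separated by weight at least one. We give a randomized polynomial-time online algorithm whose expected number of mistakes, on every sequence, is at most $1+\epsilon$ times the least cost of any code of any length, plus $O(k^4\epsilon^{-1}\log(k/\epsilon))$. Against codes without zeros, $k^4$ improves to $k^2$. A generalization bound for the usual convex margin losses follows.

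The leading term is optimal for every code at once. If the columns are promised to be separable with given margins, then, as the margins shrink, the cost computed from them is asymptotically the minimax number of mistakes, even for a learner that is told the code. In contrast, finding a code whose cost is within a factor $k^{2-\delta}$ of the least is NP-hard for every $\delta>0$. Without a limit on running time, the optimal additive term for fixed $\epsilon$ is $k^2$, up to logarithmic factors.

## 1. Introduction

A common way to learn a classifier with many classes is to train binary classifiers and combine their outputs. Allwein, Schapire and Singer (2000), extending the method of Dietterich and Bakiri (1995), described such reductions by a matrix with entries in $\{-1,0,+1\}$. Each column sets one group of classes against another and ignores the rest. They bounded the multiclass training error in terms of the binary losses and the distance between rows.

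This bound exposes a conflict. A column that involves many classes separates many pairs of rows, but may be hard to learn. A column that involves two classes is as easy as possible, but $\binom k2$ of them are needed, and they share nothing. The experiments of Allwein et al. found no code that was always best, and their paper ends by asking for methods that fit the code to the problem.

Crammer and Singer (2002) showed that choosing a discrete code for fixed binary classifiers is NP-hard, and proposed continuous codes. Many heuristics followed, such as that of Pujol, Radeva and Vitrià (2006). Evron et al. (2023) found experimentally that even the assignment of codewords to classes matters. Theoretical work has compared particular codes (Daniely, Sabato, & Shalev-Shwartz, 2012) and studied which codes are consistent (Kumoi, 2026). We know of no earlier polynomial-time method for kernel machines that is guaranteed to come within a factor independent of $k$ of the bound for the best code.

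In this paper we give such a method. The factor is $1+\epsilon$, and the remaining overhead is additive and independent of the dimension, the margins and the number of examples. The method rests on the *single-call* variant of Allwein et al., in which the name of the binary problem is treated as part of the instance. Every code induces a kernel on pairs of classes. A single all-pairs machine with this kernel has an objective no larger than the cost of the code. That objective is convex in the kernel, so we can average efficiently over a convex set of kernels large enough to represent every code.

Section 2 defines the cost of a code, and Section 3 describes the algorithm. In Section 4, we prove the mistake bound, and in Section 5 we derive a bound on the generalization error. In Section 6, we determine the asymptotic minimax value of every code, which shows that our leading term is optimal, and we study the additive term. Finally, in Section 7, we show that the same guarantee cannot be reached by selecting a code. The all-pairs code is always within a factor $\binom k2$ of the least cost, and no polynomial-time selection rule improves the exponent unless P = NP.

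Several ingredients come from earlier work. Products of a task kernel and an instance kernel are standard in multitask learning (Evgeniou, Micchelli, & Pontil, 2005; Cavallanti, Cesa-Bianchi, & Gentile, 2010), and Dinuzzo et al. (2011) learn the first factor from data. Lanckriet et al. (2004) observed that the support-vector objective is convex in the kernel. Additive penalties for learning a kernel were proved by Srebro and Ben-David (2006) for batch margin bounds, and by Jin, Hoi and Yang (2010) for an explicit list of kernels online. Fink et al. (2006) and Herbster, Pasteris and Tse (2020) study online learning when classes or tasks share hypotheses in an unknown pattern. Our averaging step uses exponential weights (Littlestone & Warmuth, 1994), with the volume argument and the sampling approach developed for universal portfolios (Blum & Kalai, 1999; Kalai & Vempala, 2002).

Our comparisons are with the loss bound of a code, not with the number of errors that its classifier happens to make. The results concern Hilbert-norm regularization, and do not cover the $\ell_1$ margins of boosting.

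## 2. Kernel Machines and the Cost of a Code

Instances lie in the unit ball of a real Hilbert space $\mathcal H$ and are accessed only through inner products. A binary hypothesis is a vector $f\in\mathcal H$, with $f(x)=\langle f,x\rangle$. The labels are $1,\dots,k$, where $k\ge3$. We write $N=\binom k2$ and $(z)_+=\max\{z,0\}$.

In the online protocol, the examples of a sequence $S=(x_1,y_1),\dots,(x_m,y_m)$ are presented in order. On round $t$ the learner sees $x_t$, predicts a label, possibly at random, and then sees $y_t$. The sequence is arbitrary.

Let $\mathbf M\in\{-1,0,+1\}^{k\times\ell}$. Column $s$ *separates* the pair $\{r,r'\}$ if $M(r,s)M(r',s)=-1$. We call $\mathbf M$ a *code* if every pair is separated by some column, and we call it *dense* if it has no zeros. A *weighting* of $\mathbf M$ is a vector $\lambda\ge0$ such that

$$\sum_{s\text{ separating }\{r,r'\}}\lambda_s\ \ge\ 1\qquad\text{for all }r\ne r'. \tag{1}$$

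For example, let $\rho$ be the least number of columns that separate any pair. Then $\lambda_s=1/\rho$ is a weighting. For dense codes, $\rho$ is the minimum Hamming distance.

Fix a soft-margin parameter $\kappa\in(0,2]$. The difficulty of column $s$ is its normalized support-vector objective,

$$c_s(S)=\frac1{1-\kappa/4}\,\min_{f\in\mathcal H}\left(\frac{\|f\|^2}{2\kappa}+\sum_{i:\,M(y_i,s)\ne0}\bigl(1-M(y_i,s)f(x_i)\bigr)_+\right). \tag{2}$$

The *cost* of the code is

$$\operatorname{cost}(\mathbf M,S)=\min_{\lambda}\sum_{s=1}^\ell\lambda_s\,c_s(S),$$

where $\lambda$ ranges over weightings. For a dense code with $\lambda_s=1/\rho$, the loss terms give the training-error bound of Allwein et al. (2000, Theorem 1), up to normalization. The norm terms account for having to learn the columns. Unlike their bound, ours assigns neither loss nor distance to zero entries. Section 6 shows that the normalization in Eq. (2) is the right one for separable data.

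Let $\operatorname{cost}^*(S)$ be the least cost of any code, and $\operatorname{cost}^{\pm}(S)$ the least cost of any dense code. These are the values of linear programs with $3^k$ and $2^k$ variables.

We will use the fact that some optimal weighting satisfies

$$\sum_s\lambda_s\le N. \tag{3}$$

To see this, take an optimal weighting of least total weight. Every column of positive weight separates a pair for which Eq. (1) is tight, since otherwise its weight could be lowered. Summing the tight constraints gives Eq. (3).

## 3. Learning with All Codes at Once

**Codes as matrices.** We represent each ordered pair of distinct classes by a vector $\mathbf d_{rr'}\in\mathbb R^n$, with $\mathbf d_{r'r}=-\mathbf d_{rr'}$. We use two representations.

- In the *general representation*, $n=N$. For $r<r'$, the vector $\mathbf d_{rr'}$ is the standard basis vector indexed by $\{r,r'\}$.
- In the *dense representation*, $n=k-1$ and $\mathbf d_{rr'}=\mathbf e_r-\mathbf e_{r'}$, with the convention $\mathbf e_k=0$.

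Let $u_s(r,r')=M(r,s)$ if column $s$ separates $\{r,r'\}$, and let $u_s(r,r')=0$ otherwise. This function is antisymmetric. In the general representation there is therefore a vector $\mathbf z_s$ with

$$\mathbf d_{rr'}\cdot\mathbf z_s=u_s(r,r')\qquad\text{for all }r\ne r'.$$

For a dense column, such a vector also exists in the dense representation: its $r$th coordinate is $(M(r,s)-M(k,s))/2$.

For a symmetric $n\times n$ matrix $A$, define

$$\Delta_A(r,r')=\mathbf d_{rr'}^{\top}A\,\mathbf d_{rr'}.$$

If $A=\sum_s\lambda_s\mathbf z_s\mathbf z_s^\top$, then $\Delta_A(r,r')$ is the left side of Eq. (1). We work with the convex body

$$\mathcal C=\{A\succeq0:\ 1\le\Delta_A(r,r')\le N+1\text{ for all }r\ne r'\}.$$

Its dimension is $p=n(n+1)/2$. This is at most $k^4/8$ in the general representation and equals $N$ in the dense one.

**A single-call machine for each matrix.** For $A\succeq0$, map an instance and a pair of classes to

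$$\phi_A(x,r,r')=(A^{1/2}\mathbf d_{rr'})\otimes x\ \in\ \mathbb R^n\otimes\mathcal H.$$

The loss of $W\in\mathbb R^n\otimes\mathcal H$ on an example is

$$h_A(W;x,y)=\max_{r\ne y}\bigl(\Delta_A(y,r)-\langle W,\phi_A(x,y,r)\rangle\bigr)_+ .$$

Thus the $k-1$ comparisons for an example share one slack variable, as in Crammer and Singer (2001). The required margin is a distance between labels, as in Taskar, Guestrin and Koller (2003). Let

$$\Phi_S(A)=\frac1{1-\kappa/4}\,\min_W\left(\frac{\|W\|^2}{2\kappa}+\sum_{i}h_A(W;x_i,y_i)\right). \tag{4}$$

Write the $i$th loss as a maximum over numbers $a_{ir}\ge0$, for $r\ne y_i$, with $\sum_r a_{ir}\le1$. Exchanging the minimum and the maximum gives the usual dual,

$$\Bigl(1-\frac\kappa4\Bigr)\Phi_S(A)=\max_{a}\left(\sum_{i,r}a_{ir}\Delta_A(y_i,r)-\frac\kappa2\sum_{i,r,j,r'}a_{ir}a_{jr'}\,\bigl(\mathbf d_{y_ir}^\top A\,\mathbf d_{y_jr'}\bigr)\langle x_i,x_j\rangle\right). \tag{5}$$

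This is a convex quadratic program that uses only inner products of instances. For fixed $a$, the objective is linear in $A$. Hence $\Phi_S$ is a convex function of $A$.

**The algorithm.** Let $\epsilon\in(0,1]$ and $\alpha=\epsilon/7$. On round $t$, let $S'$ be the first $t-1$ examples.

1. Draw $A\in\mathcal C$ with density proportional to $\exp(-\alpha\Phi_{S'}(A))$.
2. For each label $y$, compute $g_y=\Phi_{S',(x_t,y)}(A)-\Phi_{S'}(A)$.
3. Predict each label $y$ with probability $(1-g_y)_+$, giving any remaining probability to label 1.

Lemma 2 below shows that the probabilities in Step 3 sum to at most one. This step is a randomized relative of loss-based decoding: a label is favored if adding it to the training set would barely increase the objective. Predicting from the increments of a potential follows Rakhlin, Shamir and Sridharan (2012). Using the support-vector objective to measure online progress follows Shalev-Shwartz and Singer (2007).

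**Running time.** We use the following standard result (Applegate & Kannan, 1991; Lovász & Vempala, 2007). Suppose that a convex body in $\mathbb R^p$ contains a known ball of radius $R_0$ and lies in a ball of radius $R_1$. Let $F$ be convex and $G$-Lipschitz on the body. Given membership and evaluation oracles, one can sample from the density proportional to $e^{-F}$, to within total variation $\zeta$, in time polynomial in $p$, $R_1/R_0$, $GR_1$ and $1/\zeta$.

Since $1\le\|\mathbf d_{rr'}\|^2\le2$ and $N\ge3$, the body $\mathcal C$ contains the Frobenius ball of radius $1/2$ about $\frac32I$. Every diagonal entry of $A$ is a value of $\Delta_A$, so $\|A\|_F\le\operatorname{tr}A\le n(N+1)$ on $\mathcal C$. By Eq. (5), $\Phi_{S'}$ is $O(t^2)$-Lipschitz and can be evaluated in polynomial time on rational data. The prediction probabilities are also Lipschitz in $A$, so polynomially many bits of precision suffice.

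We take $\zeta=1/(2t^2)$ on round $t$. This adds less than one expected mistake in total. Round $t$ then takes time polynomial in $t$, $k$ and the length of the input numbers.

## 4. Analysis of the Number of Mistakes

We now prove our main result. Let

$$\Gamma=1+\frac{8p}{\epsilon}\ln\frac{7k^2}{\epsilon}.$$

**Theorem 1** *Let $\kappa\in(0,2]$ and $\epsilon\in(0,1]$. On every sequence $S$ with instances in the unit ball of $\mathcal H$, the algorithm of Section 3 with the general representation makes at most*

$$(1+\epsilon)\operatorname{cost}^*(S)+\Gamma$$

*mistakes in expectation, where $\Gamma=O(k^4\epsilon^{-1}\log(k/\epsilon))$. With the dense representation, the same bound holds with $\operatorname{cost}^\pm(S)$ in place of $\operatorname{cost}^*(S)$, and $\Gamma=O(k^2\epsilon^{-1}\log(k/\epsilon))$.*

The proof uses three lemmas. The first shows that, for a fixed matrix, the increase in the objective pays for the probability of a mistake.

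**Lemma 2** *Let $A\in\mathcal C$, and let $g_y$ be as in Step 2. Then $g_y\ge0$ for all $y$, and $\sum_y(1-g_y)_+\le1$. Consequently, if the correct label is $y$, Step 3 errs with probability at most $\min\{1,g_y\}$.*

**Proof:** Write $x=x_t$. Let $W_0$ be the minimizer in Eq. (4) for $S'$, and let $W_y$ be the minimizer after $(x,y)$ is appended. Put $h_y=h_A(W_y;x,y)$. The expression being minimized is $(1/\kappa)$-strongly convex, so

$$\Bigl(1-\frac\kappa4\Bigr)g_y\ \ge\ \frac{\|W_y-W_0\|^2}{2\kappa}+h_y\ \ge\ 0. \tag{6}$$

For $y\ne r$, let $\phi=\phi_A(x,y,r)=-\phi_A(x,r,y)$ and $\Delta=\Delta_A(y,r)\ge1$. Then $\|\phi\|\le\sqrt\Delta$, and the definition of the loss gives

$$\langle W_y-W_r,\phi\rangle\ge2\Delta-h_y-h_r .$$

It follows that

$$\|W_y-W_r\|\ \ge\ 2\sqrt\Delta-\frac{h_y+h_r}{\sqrt\Delta}\ \ge\ 2-h_y-h_r.$$

Using $v^2\ge2\kappa v-\kappa^2$, we obtain

$$\|W_y-W_r\|^2\ge4\kappa-\kappa^2-2\kappa(h_y+h_r).$$

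Now let $Y$ be any set of $j\ge1$ labels. A sum of squared distances to a point is smallest when that point is the centroid. Therefore

$$\sum_{y\in Y}\|W_y-W_0\|^2\ \ge\ \frac1j\sum_{\{y,r\}\subseteq Y}\|W_y-W_r\|^2\ \ge\ \frac{j-1}{2}(4\kappa-\kappa^2)-2\kappa\sum_{y\in Y}h_y .$$

Summing Eq. (6) over $Y$ gives $\sum_{y\in Y}g_y\ge j-1$, that is, $\sum_{y\in Y}(1-g_y)\le1$. Apply this to $Y=\{y:g_y<1\}$, if that set is nonempty. ■

The second lemma shows that the matrix of a code, and every matrix slightly above it, is nearly as good as the code. For later use, we allow a column to be withheld from some of the pairs that it separates.

**Lemma 3** *Let $\mathbf M$ be a code, possibly with repeated columns, and let $\lambda\ge0$. Let the vectors $\mathbf z_s$ satisfy $\mathbf d_{rr'}\cdot\mathbf z_s\in\{0,u_s(r,r')\}$ for all $r\ne r'$. Put $A_0=\sum_s\lambda_s\mathbf z_s\mathbf z_s^\top$, and suppose that $\Delta_{A_0}\ge1$ on all pairs. If $E\succeq0$ and $\Delta_E\le\theta$ on all pairs, then*

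$$\Phi_S(A_0+E)\le(1+\theta)^2\sum_s\lambda_s\,c_s(S).$$

**Proof:** Fix a feasible $a$ in Eq. (5). Let

$$v_{sir}=\mathbf d_{y_ir}\cdot\mathbf z_s,\qquad G_s=\sum_{i,r}a_{ir}v_{sir}\,x_i .$$

The contribution of $E$ to the quadratic sum in Eq. (5) is a squared norm, so dropping it can only increase the objective. Also, $\Delta_{A_0+E}\le(1+\theta)\Delta_{A_0}$. The objective at $A_0+E$ is therefore at most

$$\sum_s\lambda_s\left((1+\theta)\sum_{i,r}a_{ir}v_{sir}^2-\frac\kappa2\|G_s\|^2\right). \tag{7}$$

Let $f_s$ be the minimizer in Eq. (2). Completing the square gives

$$\frac\kappa2\|G_s\|^2\ge(1+\theta)\langle f_s,G_s\rangle-(1+\theta)^2\frac{\|f_s\|^2}{2\kappa}.$$

So the $s$th parenthesis in Eq. (7) is at most

$$(1+\theta)^2\frac{\|f_s\|^2}{2\kappa}+(1+\theta)\sum_{i,r}a_{ir}\bigl(v_{sir}^2-v_{sir}f_s(x_i)\bigr).$$

If $v_{sir}\ne0$, then $v_{sir}=M(y_i,s)$, and the last factor equals $1-M(y_i,s)f_s(x_i)$. Since $\sum_ra_{ir}\le1$, the last sum is at most the total hinge loss in Eq. (2). The parenthesis is thus at most $(1+\theta)^2(1-\kappa/4)c_s(S)$. Maximizing over $a$ completes the proof. ■

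The third lemma is the usual analysis of exponential weights, stated for an arbitrary prior.

**Lemma 4** *Let $\pi$ be a probability measure on $\mathcal C$, and suppose that Step 1 samples exactly from the measure proportional to $e^{-\alpha\Phi_{S'}}d\pi$. If $\Phi_S\le v$ on a set $B$ with $\pi(B)>0$, then the expected number of mistakes on $S$ is at most*

$$(1+\alpha)\left(v+\frac1\alpha\ln\frac1{\pi(B)}\right).$$

**Proof:** Let $S_t$ be the first $t$ examples, and let $Z_t=\int e^{-\alpha\Phi_{S_t}}d\pi$. Then $Z_0=1$. Let $q_t(A)$ be the probability of a mistake on round $t$ given $A$, and let $q_t$ be its expectation. By Lemma 2 and convexity of the exponential,

$$e^{-\alpha(\Phi_{S_t}(A)-\Phi_{S_{t-1}}(A))}\le e^{-\alpha q_t(A)}\le1-(1-e^{-\alpha})q_t(A)\le1-\frac{\alpha}{1+\alpha}\,q_t(A).$$

Integrating gives $Z_t\le Z_{t-1}\exp(-\alpha q_t/(1+\alpha))$. On the other hand, $Z_m\ge\pi(B)e^{-\alpha v}$. Taking logarithms proves the lemma. ■

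**Proof of Theorem 1:** Take an optimal code, which in the second case is an optimal dense code, and an optimal weighting that satisfies Eq. (3). Let $A_0=\sum_s\lambda_s\mathbf z_s\mathbf z_s^\top$, with $\mathbf z_s$ as in Section 3. Then $1\le\Delta_{A_0}\le N$. Let

$$\mathcal K=\{E\succeq0:\ \Delta_E\le1\text{ on all pairs}\}.$$

This is a convex body of dimension $p$, and

$$A_0+\alpha\mathcal K\ \subseteq\ \mathcal C\ \subseteq\ (N+1)\mathcal K .$$

Hence the uniform measure on $\mathcal C$ gives $B=A_0+\alpha\mathcal K$ probability at least $(\alpha/(N+1))^p$. By Lemma 3, $\Phi_S$ is at most $(1+\alpha)^2$ times the optimal cost throughout $B$.

Now apply Lemma 4, using $(1+\alpha)^3\le1+7\alpha=1+\epsilon$ and $(1+\alpha)/\alpha\le8/\epsilon$. Approximate sampling adds at most one expected mistake. ■

When the best code has cost well below $k^4$, the additive term dominates. In that range it is better to allow less sharing.

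**Corollary 5** *There is a polynomial-time online algorithm whose expected number of mistakes, on every sequence $S$ with instances in the unit ball, is*

$$O\Bigl(\operatorname{cost}^*(S)+k^2\sqrt{\operatorname{cost}^*(S)\log k}+k^2\log k\Bigr).$$

**Proof:** Let $J\le N$ be a power of two. In the general representation, divide the coordinates into $J$ groups of size at most $2N/J$. Restrict $\mathcal C$ and $\mathcal K$ to the corresponding block-diagonal matrices. Their dimension is now at most $4N^2/J$.

Replace each $\mathbf z_s$ by its $J$ restrictions to the groups, each with weight $\lambda_s$. The resulting $A_0$ is block-diagonal, and $\Delta_{A_0}$ is unchanged. Lemma 3 applies with every column repeated $J$ times. The proof of Theorem 1 with $\epsilon=1$ then gives

$$O\bigl(J\operatorname{cost}^*(S)+(N^2/J)\log k\bigr)$$

expected mistakes. The best value of $J$ yields the stated bound. Running randomized weighted majority (Littlestone & Warmuth, 1994) over the $O(\log k)$ values of $J$ costs a constant factor and an additive term that the bound absorbs. ■

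## 5. Analysis of the Generalization Error

We next consider examples drawn independently from a distribution $\mathcal D$. Given $m$ examples, choose $t$ uniformly from $\{1,\dots,m\}$, and output the randomized prediction rule that the algorithm uses on round $t$.

Although the algorithm uses the hinge loss, it also competes with codes trained under other losses. Let $L\ge0$ be convex and differentiable at zero, with $L'(0)<0$, and put $c_L=-L'(0)/L(0)$. This covers the hinge, exponential, logistic and square losses. Define

$$R_s(f)=\mathrm E_{\mathcal D}\Bigl[\,[\![M(y,s)\ne0]\!]\;L\bigl(M(y,s)f(x)\bigr)\Bigr].$$

**Theorem 6** *Let the instances of $\mathcal D$ lie in the unit ball of $\mathcal H$, and use the general representation. For every such loss $L$, every code $\mathbf M$ and all $f_1,\dots,f_\ell\in\mathcal H$, the expected generalization error of the output is at most*

$$\frac{1+\epsilon}{1-\kappa/4}\cdot\frac1\rho\sum_{s=1}^\ell\left(\frac{R_s(f_s)}{L(0)}+\frac{c_L^2\|f_s\|^2}{2\kappa m}\right)+\frac\Gamma m .$$

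*With the dense representation, the same holds for every dense code, with the smaller value of $\Gamma$.*

**Proof:** The rule used on round $t$ is independent of the $t$th example. The expected error is therefore $1/m$ times the expected number of online mistakes. Convexity and nonnegativity give $(1-c_Lz)_+\le L(z)/L(0)$. Bound the cost in Theorem 1 using the weighting $\lambda_s=1/\rho$ and the hypotheses $c_Lf_s$, and take expectations over the sample. ■

For a dense code, $\sum_sR_s(f_s)/(\rho L(0))$ is the population form of the bound of Allwein et al. The factor in front tends to one as $\epsilon$ and $\kappa$ tend to zero. The complexity charged is that of the competing code, plus the single term $\Gamma/m$.

## 6. Optimality of the Mistake Bound

In this section, $\mathcal H$ is infinite-dimensional. We first ask what the best possible learner could do if it knew both a code and the difficulty of each column.

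Given $\beta_1,\dots,\beta_\ell>0$, call a sequence *$(\mathbf M,\beta)$-separable* if, for each $s$, some $f_s$ with $\|f_s\|^2\le\beta_s$ satisfies

$$M(y_i,s)f_s(x_i)\ge1\quad\text{whenever }M(y_i,s)\ne0 .$$

In other words, column $s$ is separable with margin $1/\sqrt{\beta_s}$. Let $V(\mathbf M,\beta)$ be the minimax expected number of mistakes on such sequences. The learner here may be any randomized algorithm, with any running time, and it knows $\mathbf M$ and $\beta$. Let

$$\tau=\min_\lambda\sum_s\lambda_s\beta_s,$$

where $\lambda$ ranges over weightings of $\mathbf M$.

**Theorem 7** *For every code $\mathbf M$, we have $V(\mathbf M,\beta)\le\tau/2$. If $\theta\in(0,1)$ and $\beta_s\ge2k/\theta^2$ for all $s$, then*

$$V(\mathbf M,\beta)\ \ge\ (1-\theta)^2\,\frac\tau2-\frac N2 .$$

*The algorithm of Section 3, with the general representation and $\kappa=2$, makes at most $(1+\epsilon)\tau/2+\Gamma$ expected mistakes on every $(\mathbf M,\beta)$-separable sequence, without knowing $\mathbf M$ or $\beta$.*

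**Proof:** For $\kappa=2$, separability gives $c_s(S)\le\beta_s/2$, so the last claim follows from Theorem 1. For the first claim, take a weighting that attains $\tau$ and satisfies Eq. (3). Run Steps 2 and 3 with its matrix $A_0$ held fixed. By Lemmas 2 and 3, the expected number of mistakes is at most $\Phi_S(A_0)\le\tau/2$.

For the lower bound, linear programming duality gives numbers $w_P\ge0$, indexed by pairs $P$, such that

$$\sum_Pw_P=\tau,\qquad\sum_{P\text{ separated by }s}w_P\le\beta_s\quad\text{for all }s.$$

Let $n_P=\lfloor(1-\theta)^2w_P\rfloor$. Take orthonormal vectors $e_r$ for the classes and $e_{P,i}$ for $i\le n_P$. For each $P=\{r,r'\}$ and each $i\le n_P$, present the unit vector

$$x_{P,i}=\sqrt{\theta/2}\,(e_r+e_{r'})+\sqrt{1-\theta}\;e_{P,i},$$

with a label $y_{P,i}$ chosen independently and uniformly from $P$. Every learner errs with probability at least $1/2$ on each example, and there are at least $(1-\theta)^2\tau-N$ examples.

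It remains to check that every such sequence is separable. Let

$$f_s=\sqrt{2/\theta}\,\sum_rM(r,s)\,e_r+\frac1{\sqrt{1-\theta}}\sum_{P\text{ separated by }s}\ \sum_{i\le n_P}M(y_{P,i},s)\,e_{P,i}.$$

Then $\|f_s\|^2\le2k/\theta+(1-\theta)\beta_s\le\beta_s$. Consider an example for $P=\{r,r'\}$ with label $r$, where $M(r,s)\ne0$. If $s$ separates $P$, the first sum contributes zero to $f_s(x_{P,i})$ and the second contributes $M(r,s)$. Otherwise $f_s(x_{P,i})=M(r,s)+M(r',s)$, with $M(r',s)\in\{0,M(r,s)\}$. In both cases the margin is at least one. ■

Thus, for fixed $k$, we have $V(\mathbf M,\beta)\sim\tau/2$ as $\min_s\beta_s\to\infty$. One algorithm comes within a factor $1+\epsilon+o(1)$ of this value for every code.

We now turn to the additive term, which is the price of not knowing the code.

**Theorem 8** *(a) Let $\kappa=2$. For every online algorithm, there is a sequence $S$ with $\operatorname{cost}^*(S)\le15k/2$ on which the algorithm makes at least $N/2$ expected mistakes.*

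*(b) For all $\kappa\in(0,2]$ and $\epsilon\in(0,1]$, there is an algorithm, not required to run in polynomial time, whose expected number of mistakes on every sequence in the unit ball is at most*

$$(1+\epsilon)\operatorname{cost}^*(S)+O\bigl(k^2\epsilon^{-3}\log^2(k/\epsilon)\bigr).$$

**Proof:** For (a), take orthonormal vectors $e_0,\dots,e_k$. For each pair, present $x_{rr'}=(e_0+e_r+e_{r'})/\sqrt3$ once, with a random label from $\{r,r'\}$. This forces $N/2$ expected mistakes.

Given the labels, let column $r$ have $+1$ in row $r$. Let it have $-1$ in each row $r'$ for which $x_{rr'}$ was labeled $r$, and zeros elsewhere. These $k$ columns separate all pairs. Every example of class $r$ involves $e_r$, and no example of a class marked $-1$ does. So $\sqrt3(2e_r-e_0)$, which has squared norm 15, has zero hinge loss on column $r$. The cost is therefore at most $15k/2$.

For (b), use the general representation, and let $q=\lceil4\alpha^{-2}\ln(4N/\alpha)\rceil$. Consider the matrices

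$$\frac1q\sum_{j=1}^{qN}\mathbf z_j\mathbf z_j^\top,\qquad\mathbf z_j\in\{-1,0,+1\}^N,$$

in which each coordinate is nonzero in exactly $q$ of the vectors. They lie in $\mathcal C$, and there are at most $(2qN)^{qN}$ of them. Let $\pi$ be uniform on this finite set. By Lemma 4, it suffices to find one of these matrices with $\Phi_S\le(1+\alpha)^2\operatorname{cost}^*(S)$.

Take an optimal code and weighting. Independently for each $s$, make a Poisson number of copies of column $s$, with mean $(1+\alpha)q\lambda_s$. The number of copies separating a given pair is Poisson with mean $\mu\ge(1+\alpha)q$. It is below $q$ with probability at most

$$e^{-(\mu-q)^2/(2\mu)}\le e^{-\alpha^2q/4}\le\frac{\alpha}{4N}.$$

By Markov's inequality, the sum of $c_s(S)$ over the copies exceeds $(1+\alpha)^2q\operatorname{cost}^*(S)$ with probability at most $1/(1+\alpha)\le1-\alpha/2$. Some outcome therefore avoids all of these events.

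In that outcome, keep the coordinate of each pair in exactly $q$ of the copies that separate it, and set it to zero in the others. At most $qN$ nonzero vectors remain. Lemma 3, with weights $1/q$ and $E=0$, gives the required matrix. ■

Part (a) shows that any guarantee with a constant leading factor needs an additive term of order $k^2$. Part (b) matches this up to logarithmic factors.

## 7. The Difficulty of Choosing a Code

The algorithm of Section 3 never produces a discrete code. We show finally that its guarantee is out of reach for efficient methods that do. Throughout this section, $\kappa=2$.

The all-pairs code is always within a factor $N$ of the least cost. Indeed, the column for a single pair is no more difficult than any column that separates that pair. By Eq. (1), its difficulty is at most $\operatorname{cost}^*(S)$. This simple bound is close to the best possible.

**Theorem 9** *(a) For every code $\mathbf M$ of length $\ell$, there is a sequence $S$ with*

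$$\operatorname{cost}(\mathbf M,S)\ \ge\ \frac{N}{32\lceil\log_2k\rceil^2(2+\log_2\ell)^2}\;\operatorname{cost}^*(S).$$

*(b) Let $\delta>0$. Unless P = NP, no polynomial-time algorithm, given a sequence $S$ with rational instances in a Euclidean unit ball, always outputs a code $\mathbf M$ with $\operatorname{cost}(\mathbf M,S)\le k^{2-\delta}\operatorname{cost}^*(S)$.*

*Both statements hold on sequences with $\operatorname{cost}^*(S)=\Omega(k^6/\log k)$. On these, for fixed $\epsilon$, the additive term of Theorem 1 is of lower order.*

**Proof:** Let $\mathcal G$ be a graph on the $k$ classes, with chromatic number $\chi$. Let $b=\lceil\log_2k\rceil$, and assign distinct vectors $\mathbf v_r\in\{-1,+1\}^b$ to the classes. We work in $\mathbb R^b$ with one further coordinate for each edge.

Class $r$ receives the instance $k^{-3}\mathbf v_r$. For each edge $\{r,r'\}$ with $r<r'$, class $r$ receives the basis vector of that edge, and class $r'$ receives its negative. The sequence $S$ contains $k^8$ copies of each example.

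The *sides* of a column are its sets of $+1$ rows and $-1$ rows. Call the column *proper* if both sides are independent sets of $\mathcal G$.

We first bound the least cost. Fix a coloring with $\chi$ colors. For colors $i,j$, possibly equal, and a coordinate $t\le b$, form a proper column as follows. Its positive side consists of the classes of color $i$ with $\mathbf v_r(t)=+1$. Its negative side consists of the classes of color $j$ with $\mathbf v_r(t)=-1$. These $b\chi^2$ columns separate all pairs.

Each of these columns has a hypothesis with zero loss. Put weight $k^3$ on coordinate $t$ and a suitable weight $\pm1$ on each edge coordinate. A suitable sign exists because no edge has both endpoints on the same side. The squared norm is at most $k^6+N\le2k^6$, so

$$\operatorname{cost}^*(S)\le b\chi^2k^6 . \tag{8}$$

Next, consider any column that separates some $r$ from some $r'$, with $r$ on the positive side, and any hypothesis $f$. If $f(k^{-3}\mathbf v_r)-f(k^{-3}\mathbf v_{r'})\ge1$, then $\|f\|^2\ge k^6/(4b)$. Otherwise, the two hinge losses sum to at least one in each of the $k^8$ copies. In either case,

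$$c_s(S)\ge\frac{k^6}{8b}.$$

With Eq. (1), this proves the last statement of the theorem. If a column is not proper, the two examples of some edge have hinge losses summing to at least two, and so $c_s(S)\ge4k^8$.

Now let $\mathbf M$ be any code. Let $\sigma$ be the largest size of a side of a proper column of $\mathbf M$, or 1 if there is no such nonempty side. A proper column separates at most $\sigma^2$ pairs, and any column separates at most $k^2$. Thus each $c_s(S)$ is at least $k^6/(8b\sigma^2)$ times the number of pairs that column $s$ separates. Summing Eq. (1) over pairs and using Eq. (8), we get

$$\frac{\operatorname{cost}(\mathbf M,S)}{\operatorname{cost}^*(S)}\ \ge\ \frac{N}{8b^2\chi^2\sigma^2}. \tag{9}$$

For (a), color the classes at random with two colors, and join all classes of different colors. Then $\chi\le2$. A set of $j\ge1$ classes is independent with probability $2^{1-j}$. A union bound over the $2\ell$ sides shows that $\sigma\le2+\log_2\ell$ for some coloring. Now apply Eq. (9).

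For (b), we may assume that $\delta<1$. Suppose that such an algorithm exists. By Eq. (9) and $N\ge k^2/4$, its output reveals an independent set of size at least $k^{\delta/2}/(6b\chi)$. Give this set a color, delete it, and repeat on the remaining graph while at least three vertices remain.

Each halving of the number of vertices uses $O(b\chi k^{1-\delta/2})$ colors. We therefore color $\mathcal G$ in polynomial time with $O(b^2\chi k^{1-\delta/2})$ colors. Zuckerman (2007) proved that, for every $\delta'>0$, it is NP-hard to approximate the chromatic number of a $k$-vertex graph within $k^{1-\delta'}$. Hence P = NP. ■

For kernel machines, then, a good code is hard to find, but its guarantee can be matched in polynomial time up to an additive term depending only on $k$ and $\epsilon$. We have not determined the best such term for polynomial-time algorithms. For fixed $\epsilon$, Theorems 1 and 8 place it between $k^2$ and $k^4$, up to logarithmic factors.
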